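# The Largest Odd Families of Well-posed Variational Inequalities and the Radon–Hurwitz Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on a convex body $K\subset\mathbb R^n$, $n\ge2$, whose continuous operator depends linearly, or only oddly, on a parameter in the unit sphere of $\mathbb R^d$. We prove that a parametrically well-posed family of this kind exists if and only if $d\le n+\rho(n)-1$, where $\rho$ is the Radon–Hurwitz function. For larger $d$, some member has two solutions whose distance is at least the width of $K$. For $C^2$ operators on the Euclidean ball, the best possible order of the largest diameter of the sets of $\varepsilon$-solutions is $\varepsilon$ if $d<\rho(n)$, $\varepsilon^{1/2}$ if $\rho(n)\le d\le n$, and $\varepsilon^{1/3}$ if $n<d<n+\rho(n)$. These rates are applied to penalty methods.

**Key words:** Optimization problems with variational inequality constraints, Parametric well-posedness, Gap function, Monotone operators, Radon–Hurwitz numbers, Borsuk–Ulam theorem, Exact penalty

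## 1. Introduction

Let $K$ be a convex body (a compact convex set with nonempty interior) in $\mathbb R^n$, $n\ge2$, let $X$ be a compact set of parameters, and let $A:X\times K\to\mathbb R^n$ be continuous. Given $f:X\times K\to\mathbb R$, consider the problem

$$\text{(OPVIC)}\qquad\begin{cases}\text{Minimize } f(x,u)\\ \text{subject to } x\in X \text{ and } u\in T(x),\end{cases}$$

where $T(x)$ consists of the points $u\in K$ which solve

$$(VI)(x)\qquad\langle A(x,u),u-v\rangle\le0\quad\forall v\in K.$$

Lignola and Morgan [15] introduced well-posedness for OPVIC and derived it from the parametric well-posedness of the family $(VI)=\{(VI)(x),\,x\in X\}$. This property requires a unique solution for *every* value of the parameter. Later papers (Del Prete et al. [9]; Fang et al. [10]) give variants, metric characterizations and sufficient conditions. Our aim is to find out how many parameters the requirement allows.

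The simplest dependence on a parameter is

$$A(x,u)=x_1A_1(u)+\dots+x_dA_d(u),\tag{1}$$

in which the upper level combines $d$ operators with weights of either sign. The value $x=0$ has to be excluded, and positive multiples of $x$ give the same solutions, so we take $X=S^{d-1}$. The question is then: *how large can a vector space of operators be, if each of its nonzero elements defines a well-posed variational inequality on $K$?*

Write $n=2^{4a+b}(2c+1)$ with $0\le b\le3$, and let $\rho(n)=8a+2^b$ be the Radon–Hurwitz number. In Section 2 we prove that the answer is

$$n+\rho(n)-1$$

for every convex body $K$. Thus $15$ parameters are possible in $\mathbb R^8$, but only $9$ in $\mathbb R^9$. The answer is unchanged if (1) is weakened to $A(-x,u)=-A(x,u)$. With one more parameter, some member of the family has solutions on two opposite supporting hyperplanes of $K$. The maximal number is $n$ for gradient operators, and $\max\{1,\rho(n)-1\}$ for monotone operators on a polytope. In Section 3 we determine, for $C^2$ operators on the ball and for each $d$, the best rate at which the sets of approximate solutions can shrink. In Section 4 we draw the consequences for OPVIC and for the penalty method of Marcotte and Zhu [18].

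Topological restrictions on linear spaces with a uniqueness property go back to Mairhuber [17]. Two earlier results are closest to ours. The first concerns spaces of continuous functions whose nonzero elements have a single maximum point (Gurariy and Quarta [12]; Botelho et al. [7]; Bernal-González et al. [6]). On a compact subset of $\mathbb R^n$ their dimension is at most $n$, and our bound for gradients is a version of this fact. The second says that a space of real $n\times n$ matrices whose nonzero elements are invertible has dimension at most $\rho(n)$ (Adams [1]; Adams et al. [4]). The passage from linear to odd families has a parallel in the study of spaces of embeddings by Frick and Harrison [11]. Error bounds and exact penalties with fractional exponents are well known (Luo et al. [16]; Marcotte and Zhu [18]; Ye et al. [22]). To our knowledge, neither the bound $n+\rho(n)-1$ nor the dependence of the best exponent on the number of parameters has been obtained before.

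Only finite dimensional sets $K$ are considered. On the unit ball of an infinite dimensional Hilbert space, the constant operators already give well-posed families (1) for every $d$.

## 2. Parametrically Well-posed Odd Families

We denote by $|\cdot|$ the Euclidean norm and by $D^n$ the closed unit ball. The gap function of Auslender [5] and the sets of approximate solutions are

$$g(x,u)=\max_{v\in K}\langle A(x,u),u-v\rangle,\qquad T(x,\varepsilon)=\{u\in K:g(x,u)\le\varepsilon\}.$$

Thus $T(x,0)=T(x)$. We put

$$\omega(\varepsilon)=\sup_{x\in X}\operatorname{diam}T(x,\varepsilon).$$

Following [15], $(VI)$ is *parametrically well-posed* if each $(VI)(x)$ has a unique solution $u_x$, and if $u_m\to u_x$ whenever $x_m\to x$, $u_m\in K$ and $g(x_m,u_m)\to0$.

**DEFINITION 2.1.** The family $(VI)$ is an *odd family with $d$ parameters*, $d\ge1$, if $X=S^{d-1}$, $A$ is continuous, and $A(-x,u)=-A(x,u)$ on $X\times K$. It is *linear* if $A$ has the form (1), and *monotone* if every $A(x,\cdot)$ is monotone.

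The following compactness argument is standard.

**PROPOSITION 2.2.** *The following are equivalent: (i) $(VI)$ is parametrically well-posed; (ii) each $(VI)(x)$ has at most one solution; (iii) $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. When they hold, $x\mapsto u_x$ is continuous.*

*Proof.* Each $T(x)$ is nonempty by the Hartman–Stampacchia theorem (see [14]). Both (i) and (iii) clearly imply (ii). Since $g$ is continuous, if $x_m\to x$ and $g(x_m,u_m)\to0$, then every cluster point of $(u_m)$ belongs to $T(x)$. By compactness of $X\times K$, (ii) therefore gives (i), (iii) and the continuity of $u_x$. □

We shall use two theorems of Adams. Let $\lambda$ be the canonical line bundle over the projective space $\mathbb RP^k$. Let $\widetilde J(\mathbb RP^k)$ be the group of real vector bundles over $\mathbb RP^k$, modulo stable fibre homotopy equivalence of their sphere bundles.

**ADAMS' THEOREMS.**

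(a) ([1, Theorem 7.4]; [3, Example 6.3].) *For $m\ge1$, the Whitney multiple $m\lambda$ is zero in $\widetilde J(\mathbb RP^k)$ if and only if $k<\rho(m)$.*

(b) ([2, Theorem 1.1].) *Let $\xi,\xi'$ be real vector bundles of the same rank over a finite complex. If there is a fibrewise map between their sphere bundles which has degree $\pm r$ on each fibre, $r\ge1$, then the sphere bundles of $r^e\xi$ and $r^e\xi'$ are fibre homotopy equivalent for some integer $e\ge0$.*

The degree of a nowhere vanishing map will mean the degree of its normalization.

**LEMMA 2.3.** *Let $j\ge0$, $k\ge1$ and $\Sigma=\partial(D^j\times D^n)$. Let $H_p:\Sigma\to\mathbb R^{j+n}\setminus\{0\}$, $p\in S^k$, be a continuous family of maps of odd degree such that*

$$H_{-p}(-q,w)=-H_p(q,w).\tag{2}$$

*Then $k<\rho(n)$.*

*Proof.* By (2), the normalized maps define a fibrewise map over $\mathbb RP^k$ from the sphere bundle of $j\lambda\oplus\mathbb R^n$ to that of $(j+n)\lambda$. Its degree is $\pm r$ with $r$ odd. By (b), $r^ej\lambda=r^e(j+n)\lambda$ in $\widetilde J(\mathbb RP^k)$, so $r^en\lambda=0$. By (a), $k<\rho(r^en)=\rho(n)$. □

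The main tool is the next lemma, of Borsuk–Ulam type. If $\rho(n)$ is replaced by the largest power of $2$ dividing $n$, it follows from the mod $2$ results of Ramos [20] (see Chan et al. [8] and [11, Lemma 3.3]). The two numbers differ exactly when $16$ divides $n$. For $n=2^\nu$, the mod $2$ result requires $k\ge n$, whereas $\rho(n)\le2\nu+2$.

**LEMMA 2.4.** *Let $k\ge\rho(n)$ and let $B:S^{n+k}\times S^{n-1}\to\mathbb R^n$ be continuous, with $B(-y,\theta)=-B(y,\theta)$. Then there exists $(y,\theta)$ such that*

$$B(y,\theta)=B(y,-\theta)=0.$$

*Proof.* Assume the contrary. Then

$$F(y,\theta)=\big(B(y,\theta)+B(y,-\theta),\ B(y,\theta)-B(y,-\theta)\big)$$

takes its values in $Y=\mathbb R^{2n}\setminus\{0\}$. Define $\sigma(q,w)=(q,-w)$ on $\mathbb R^n\times\mathbb R^n$. We have

$$F(-y,\theta)=-F(y,\theta),\qquad F(y,-\theta)=\sigma F(y,\theta).\tag{3}$$

We regard $S^{n+k}$ as the unit sphere of $\mathbb R^{k+1}\times\mathbb R^n$.

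First we construct a continuous map $G:S^{n-1}\times D^n\to Y$ such that

$$G(-q,w)=-G(q,w),\qquad G(q,-w)=\sigma G(q,w).\tag{4}$$

Put $G(q,w)=F((0,q),w)$ for $|w|=1$, and $G(q,w)=(q,0)$ for $|w|\le1/2$. Both prescriptions satisfy (4). It remains to extend $G$ from the boundary of

$$W=S^{n-1}\times\{w:1/2\le|w|\le1\}$$

to $W$. The two sign changes generate a free action of $\mathbb Z_2\times\mathbb Z_2$ on $W$, with quotient $\mathbb RP^{n-1}\times\mathbb RP^{n-1}\times[1/2,1]$. Lift a triangulation of the quotient to $W$. Proceeding by increasing dimension, extend $G$ over one simplex in each orbit, and use (4) on the others. Each extension exists, because $\dim W=2n-1$ and $\pi_i(Y)=0$ for $i\le2n-2$.

Now, for $p\in S^k$, define $H_p$ on $\Sigma=\partial(D^n\times D^n)$ by

$$H_p(q,w)=\begin{cases}G(q,w)&\text{if }|q|=1,\\[2pt] F\big((\sqrt{1-|q|^2}\,p,\ q),\,w\big)&\text{if }|w|=1.\end{cases}$$

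The two formulas agree when $|q|=|w|=1$. By (3) and (4), this continuous family of maps into $Y$ satisfies (2). Moreover, each $H_p$ commutes with $\sigma$ and is the identity on $S^{n-1}\times\{0\}$, which is the fixed set of $\sigma$ in $\Sigma$.

A classical parity argument shows that $\deg H_p$ is odd. Identify $\Sigma$ radially with $S^{2n-1}$ and consider

$$\Phi(z,t)=(1-t)H_p(z)+tz,\qquad(z,t)\in S^{2n-1}\times[0,1].$$

The zeros of $\Phi$ form a compact subset of $M=\{(z,t):\sigma z\ne z,\ 0<t<1\}$, on which $\sigma$ acts freely. The map $\Phi$ defines a section of the rank $2n$ vector bundle $(M\times\mathbb R^{2n})/\sigma$ over the $2n$-manifold $M/\sigma$. After a perturbation with compact support, this section is smooth near its zeros and transversal to the zero section. The corresponding perturbation of $\Phi$ has finitely many zeros, which are nondegenerate and occur in pairs. The sum of their signs is $\pm(\deg H_p-1)$, so this number is even.

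Lemma 2.3, with $j=n$, now gives $k<\rho(n)$, a contradiction. □

Recall that the width of $K$ is the least distance between two distinct parallel supporting hyperplanes of $K$.

**THEOREM 2.5.** *Let $(VI)$ be an odd family with $d$ parameters on $K$.*

(i) *If $d\ge\rho(n)$, some $(VI)(x)$ has a solution on the boundary of $K$.*

(ii) *If $d\ge n+\rho(n)$, there are $x\in X$, $\theta\in S^{n-1}$ and $u^+,u^-\in T(x)$ such that*

$$\langle\theta,u^+\rangle=\max_{v\in K}\langle\theta,v\rangle,\qquad\langle\theta,u^-\rangle=\min_{v\in K}\langle\theta,v\rangle.$$

*In particular, $\omega(0)\ge\operatorname{width}K>0$.*

*Proof.* Extend $A$ to $\mathbb R^d\times K$ by $A(tx,u)=tA(x,u)$ for $t\ge0$. The extension is continuous and odd in $x$. For $\delta>0$ and $\theta\in S^{n-1}$, let $s_\delta(\theta)$ be the projection of $\theta/\delta$ onto $K$, so that

$$\langle\theta-\delta s_\delta(\theta),\,v-s_\delta(\theta)\rangle\le0\quad\forall v\in K.\tag{5}$$

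We treat the Lagrange multiplier as one more parameter and set

$$B_\delta((x,t),\theta)=A(x,s_\delta(\theta))+t\theta,\qquad(x,t)\in S^d\subset\mathbb R^d\times\mathbb R.$$

This map is continuous and odd in $(x,t)$.

We prove (ii) first. By Lemma 2.4 with $k=d-n$, there is $(x_\delta,t_\delta,\theta_\delta)$ such that $B_\delta((x_\delta,t_\delta),\pm\theta_\delta)=0$. Changing the sign of $(x_\delta,t_\delta)$ if necessary, we may assume $t_\delta\ge0$. Along a sequence $\delta\to0$ we have $(x_\delta,t_\delta,\theta_\delta)\to(x,t,\theta)$ and $s_\delta(\pm\theta_\delta)\to u^\pm$. Using (5), we obtain

$$A(x,u^\pm)=\mp t\theta,\qquad\langle\pm\theta,v-u^\pm\rangle\le0\quad\forall v\in K.$$

The second relation is the required extremal property. The first shows that $x\ne0$, since $x=0$ would give $t=1$ and $\theta=0$. Finally,

$$\langle A(x,u^\pm),u^\pm-v\rangle=t\langle\pm\theta,v-u^\pm\rangle\le0\quad\forall v\in K,$$

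so both points solve $(VI)(x/|x|)$.

For (i), suppose that some $B_\delta$ has no zero. The maps $H_p=B_\delta(p,\cdot)$, $p\in S^d$, then have degree $1$, because $H_{(0,1)}$ is the identity. Lemma 2.3 with $j=0$ gives $d<\rho(n)$, which is excluded. So every $B_\delta$ has a zero. The same passage to the limit, with the sign $+$ only, gives a solution $u^+$ on a supporting hyperplane. □

**REMARK 2.6.** Let $d\ge n+\rho(n)$ and let $A$ be continuous on $S^{d-1}\times K$, but not necessarily odd. Applying (ii) to the odd part of $A$, we get $\omega(\varepsilon_0)\ge\operatorname{width}K$ for

$$\varepsilon_0=\tfrac12\operatorname{diam}K\cdot\max_{x,u}|A(x,u)+A(-x,u)|.$$

We turn to the construction of well-posed families. By the theorem of Hurwitz [13] and Radon [19], there are $\rho(n)-1$ skew-symmetric $n\times n$ matrices $J_i$ such that $J(a)=\sum a_iJ_i$ satisfies $|J(a)u|=|a||u|$. We put

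$$R(x,u)=J(a)u+b,\qquad x=(a,b)\in\mathbb R^{\rho(n)-1}\times\mathbb R^n.\tag{6}$$

**THEOREM 2.7.** *For every convex body $K$, the following are equivalent:*

(i) *there is a parametrically well-posed odd family with $d$ parameters on $K$;*

(ii) *there is a parametrically well-posed linear family with $d$ parameters on $K$, with real analytic operators;*

(iii) *$d\le n+\rho(n)-1$.*

*If $K$ is strictly convex, the operators in (ii) can be chosen affine and monotone.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 2.5. It suffices to prove (ii) for $d=n+\rho(n)-1$, since the parameter can then be restricted to a subspace.

Let $K$ be strictly convex and take $A=R$. Each $R(x,\cdot)$ is monotone, so $T(x)$ is convex by Minty's Lemma (see [14]). If $T(x)$ contained two points, it would contain a segment lying in the interior of $K$. On this segment $R(x,\cdot)$ would vanish, which gives $a=0$ and then $b=0$. This is impossible for $|x|=1$, and Proposition 2.2 applies.

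In the general case, assume $0\in\operatorname{int}K$ and let $\mu$ be the gauge of $K$. The map $\varphi(u)=u/\sqrt{1+|u|^2}$ is an analytic diffeomorphism of $\mathbb R^n$ onto the open unit ball, with inverse $z\mapsto z/\sqrt{1-|z|^2}$. Hence

$$K'=\varphi(K)=\{z:\mu(z)^2+|z|^2\le1\},$$

which is a strictly convex body. Define the linear family

$$A(x,u)=D\varphi(u)^{T}R(x,\varphi(u)).\tag{7}$$

Let $u\in T(x)$ and $z\in K'$. The curve $c(t)=\varphi^{-1}\big(\varphi(u)+t(z-\varphi(u))\big)$, $0\le t\le1$, starts at $u$ and lies in $K$. Therefore

$$0\le\langle A(x,u),c'(0)\rangle=\langle R(x,\varphi(u)),z-\varphi(u)\rangle.$$

So $\varphi(u)$ is the unique solution of the variational inequality for $R(x,\cdot)$ on $K'$, and $u$ is unique. □

The next two propositions separate the two terms $n$ and $\rho(n)-1$. The first concerns lower level minimum problems; its upper bound adapts the result of Botelho et al. [7].

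**PROPOSITION 2.8.** *Among the parametrically well-posed odd families on $K$ in which every $A(x,\cdot)$ is the gradient of a $C^1$ function $h(x,\cdot)$, the largest number of parameters is $n$.*

*Proof.* For $a=0$, the operator (7) is the gradient of $\langle b,\varphi(u)\rangle$, so $d=n$ occurs. If $d\ge n+1$, the Borsuk–Ulam theorem gives $x$ with $u_x=u_{-x}$. The minimum points of $h(x,\cdot)$ on $K$ solve $(VI)(x)$, and its maximum points solve $(VI)(-x)$. Hence $h(x,\cdot)$ is constant on $K$ and $T(x)=K$, a contradiction. □

**PROPOSITION 2.9.** *If $K$ is a polytope, the largest number of parameters of a parametrically well-posed monotone odd family on $K$ is $\max\{1,\rho(n)-1\}$.*

*Proof.* Assume $0\in\operatorname{int}K$. For $d=1$, take the constant operators $\pm b$, where $\langle b,\cdot\rangle$ has distinct values at the vertices. For $d=\rho(n)-1\ge1$, take $A(a,u)=J(a)u$. A solution then satisfies $\langle J(a)u,v\rangle\ge0$ for all $v\in K$, so $u=0$.

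Conversely, consider a parametrically well-posed monotone odd family with $d\ge2$. Fix $x$ and put $b=A(x,0)$ and $Su=A(x,u)-b$. Both $S$ and $-S$ are monotone, so $\langle Su-Sv,u-v\rangle=0$ on $K\times K$. It follows that $\langle Su,u\rangle=0$ and $\langle Su,v\rangle=-\langle Sv,u\rangle$. Letting $v$ run through a basis contained in $K$, we see that $S$ is linear and skew-symmetric. Thus

$$\psi_x(u,v)=\langle A(x,u),v-u\rangle=\langle Su,v\rangle+\langle b,v-u\rangle$$

is antisymmetric, and affine in each variable.

Let $v_1,\dots,v_N$ be the vertices of $K$, and let $F_x$ be the smallest face containing $u_x$. We claim that

$$v_i\notin F_x\iff\psi_x(u_x,v_i)>0.\tag{8}$$

The affine function $\psi_x(u_x,\cdot)$ is nonnegative on $K$ and vanishes at $u_x$, so it vanishes on $F_x$. For the other implication we use a theorem of Tucker [21]: for every skew-symmetric matrix $M$ there is a vector $\pi\ge0$ with $M\pi\ge0$ such that all components of $\pi+M\pi$ are positive. Take $M_{ij}=\psi_x(v_j,v_i)$, normalize $\sum\pi_j=1$, and put $u=\sum\pi_jv_j$. Then $\psi_x(u,v_i)=(M\pi)_i\ge0$ for all $i$, so $u=u_x$. If $v_i\notin F_x$, then $\pi_i=0$, and hence $(M\pi)_i>0$. This proves (8).

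For $x'$ near $x$, the point $u_{x'}$ avoids every face which does not contain $u_x$, so $F_{x'}\supset F_x$. The strict inequalities in (8) persist, so $F_{x'}\subset F_x$. Since $X$ is connected, $F_x$ is a fixed face $F$.

As $u_x$ lies in the relative interior of $F$, the point $u=(1+\tau)u_x-\tau u_{-x}$ belongs to $F$ for small $\tau>0$. Since $\psi_{-x}=-\psi_x$, we have

$$\psi_x(u,v)=(1+\tau)\psi_x(u_x,v)+\tau\psi_{-x}(u_{-x},v)\ge0\quad\forall v\in K.$$

By uniqueness $u=u_x$, that is, $u_x=u_{-x}$. Then $\psi_x(u_x,\cdot)=0$, and (8) gives $F=K$. So all solutions are interior points, and Theorem 2.5(i) gives $d\le\rho(n)-1$. □

## 3. Rates of Well-posedness on the Ball

In this section $K=D^n$, so that

$$g(x,u)=|A(x,u)|+\langle A(x,u),u\rangle\ge|A(x,u)|\,(1-|u|).\tag{9}$$

We call a family *smooth* if each $A(x,\cdot)$ is of class $C^2$ on a neighbourhood of $D^n$. No differentiability in $x$ is required.

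If $d\ge n+\rho(n)$, Theorem 2.5 gives $\omega(\varepsilon)=2$ for all $\varepsilon\ge0$ and every odd family. For the other values of $d$ we put

$$\gamma(n,d)=\begin{cases}1&\text{if } d<\rho(n),\\ 1/2&\text{if }\rho(n)\le d\le n,\\ 1/3&\text{if } n<d<n+\rho(n).\end{cases}$$

**PROPOSITION 3.1.** *For every $d<n+\rho(n)$ there is a linear family of affine monotone operators on $D^n$, with $d$ parameters, such that*

$$\omega(\varepsilon)\le5\,\varepsilon^{\gamma(n,d)}\quad\forall\varepsilon\ge0.$$

*Proof.* We restrict (6) to a $d$-dimensional subspace of parameters.

If $d<\rho(n)$, choose the subspace inside $\{b=0\}$. Then $g(x,u)=|u|$ and $\omega(\varepsilon)\le2\varepsilon$.

If $\rho(n)\le d\le n$, choose it inside $\{a=0\}$. Then $g(x,u)=1+\langle b,u\rangle\ge\frac12|u+b|^2$ and $\omega(\varepsilon)\le2\sqrt{2\varepsilon}$.

In the last case any subspace will do. The function $g(x,u)=|J(a)u+b|+\langle b,u\rangle$ is convex in $u$. Let $u,v\in T(x,\varepsilon)$ with $\delta=|u-v|>0$. The points $z_1=(3u+v)/4$ and $z_2=(u+3v)/4$ belong to $T(x,\varepsilon)$ and satisfy $|z_i|^2\le1-3\delta^2/16$. Hence $1-|z_i|\ge3\delta^2/32$, and (9) gives

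$$|J(a)z_i+b|\le\eta:=\frac{32\,\varepsilon}{3\delta^2},\qquad i=1,2.$$

Since $|z_1-z_2|=\delta/2$, subtraction gives $|a|\le4\eta/\delta$. Since $\delta\le2$, we also have $|b|\le\eta+|a|\le6\eta/\delta$. Thus $1\le|a|+|b|\le10\eta/\delta$, and so $\delta^3\le320\varepsilon/3\le125\varepsilon$. □

For the lower bounds we need an elementary estimate. Let $A$ be a single operator on $D^n$, with gap function $g$. If $|u|=1$, then $\langle u,u-v\rangle\ge\frac12|u-v|^2$ for all $v\in D^n$. Consequently, if $|u|=1$ and $A(u)=-\tau u+e$ with $\tau>0$, then

$$g(u)\le\max_{s\ge0}\Big(|e|s-\frac\tau2s^2\Big)=\frac{|e|^2}{2\tau}.\tag{10}$$

The exponent $1/3$ comes from the following lemma, in which no monotonicity is assumed.

**LEMMA 3.2.** *Let $A$ be of class $C^2$ on a neighbourhood of $D^n$, and let $A(u_0)=0$ at a point with $|u_0|=1$. Then, for at least one of the operators $A$ and $-A$, there is $c>0$ such that the set of $\varepsilon$-solutions has diameter at least $c\,\varepsilon^{1/3}$ for all small $\varepsilon>0$.*

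*Proof.* The point $u_0$ solves both variational inequalities, and we may assume that neither has another solution. It suffices to fix one of the two signs and to find, for every small $s>0$, a point $u\in D^n$ with $|u-u_0|\ge s/2$ and $g(u)=O(s^3)$. With $L=DA(u_0)$ we have

$$A(u)=L(u-u_0)+O(|u-u_0|^2).$$

Suppose first that $u_0\in L(u_0^\perp)$. Then there are a unit vector $v\perp u_0$ and a number $\kappa>0$ such that $Lv=-\kappa u_0$. For $u=u_0\cos s+v\sin s$ we have $|u-u_0|\ge s/2$ and

$$A(u)=-\kappa s\,u+O(s^2).$$

So (10) gives $g(u)=O(s^3)$.

Suppose now that $u_0\notin L(u_0^\perp)$. Choose $\xi$ orthogonal to $L(u_0^\perp)$ with $\langle\xi,u_0\rangle=1$. Then $L^T\xi=\kappa u_0$ for some real $\kappa$. Replacing $A$ by $-A$ if necessary, we may assume $\kappa\le0$. Since $\langle u_0,u-u_0\rangle\le0$ on $D^n$, there is $C>0$ such that

$$\langle\xi,A(u)\rangle\ge-C|u-u_0|^2\quad\forall u\in D^n.\tag{11}$$

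For $0<s<1/2$, put $r(u)=\min\{1,|u-u_0|/s\}$. Consider the map which sends $u\in D^n$ to the projection of $u-A(u)$ onto the ball $r(u)D^n$. It is continuous, so by Brouwer's theorem it has a fixed point $u$.

If $r(u)=1$, then $u$ is a solution different from $u_0$, which is excluded. Hence $|u-u_0|<s$, and

$$\tfrac12<|u|\le r(u)=|u-u_0|/s.$$

Thus $s/2<|u-u_0|<s$. As the nonzero vector $u$ is the projection of $u-A(u)$ onto a ball centred at $0$, we have $A(u)=-\tau u$ with $\tau\ge0$. For small $s$ we have $\langle\xi,u\rangle\ge1/2$, so (11) gives $\tau\le2Cs^2$. By the equality in (9),

$$g(u)=\tau|u|(1-|u|)\le2Cs^3.\qquad\square$$

**THEOREM 3.3.** *Let $d<n+\rho(n)$. For every smooth odd family with $d$ parameters on $D^n$ there are $x\in X$ and $c>0$ such that*

$$\operatorname{diam}T(x,\varepsilon)\ge c\,\varepsilon^{\gamma(n,d)}\quad\text{for all small }\varepsilon>0.$$

*Hence the exponents of Proposition 3.1 are the best possible among smooth odd families, monotone or not.*

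*Proof.* The conclusion is obvious if some $(VI)(x)$ has two solutions, so we assume uniqueness.

Let $d<\rho(n)$ and fix any $x$. The function $g(x,\cdot)$ is Lipschitz and vanishes at $u_x$, which gives the bound $c\,\varepsilon$.

Let $\rho(n)\le d\le n$. By Theorem 2.5(i), there is $x$ with $|u_x|=1$. Then $A(x,u_x)=-\tau u_x$ for some $\tau\ge0$. If $\tau=0$, Lemma 3.2 gives the stronger bound $c\,\varepsilon^{1/3}$, at $x$ or at $-x$. If $\tau>0$, then $A(x,u)=-\tau u+O(|u-u_x|)$ on the unit sphere. By (10), $g(x,u)=O(|u-u_x|^2)$ there. Since $n\ge2$, the sphere contains points at every small distance from $u_x$, and we obtain the bound $c\,\varepsilon^{1/2}$.

Let $d>n$ and fix a unit vector $u_0$. By the Borsuk–Ulam theorem, the odd map $A(\cdot,u_0):S^{d-1}\to\mathbb R^n$ vanishes at some $x$. Lemma 3.2 gives the conclusion, at $x$ or at $-x$. □

## 4. Well-posed OPVIC and Exact Penalties

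Let $V$ be the optimal value of OPVIC. Following [15], a sequence $((x_m,u_m))$ in $X\times K$ is *approximating* if $g(x_m,u_m)\to0$ and $\liminf f(x_m,u_m)\le V$. The problem is *generalized well-posed* if each $(VI)(x)$ has a unique solution, OPVIC is solvable, and every approximating sequence has a subsequence converging to a solution.

**COROLLARY 4.1.** *Let $K$ be a convex body and let $f$ be lower semicontinuous on $S^{d-1}\times K$. There is an odd family for which OPVIC is generalized well-posed if and only if $d\le n+\rho(n)-1$. There is such a family of gradients if and only if $d\le n$.*

*Proof.* By Theorem 2.7 and Proposition 2.8, it suffices to show that OPVIC is generalized well-posed exactly when $(VI)$ is parametrically well-posed. Necessity follows from Proposition 2.2. For sufficiency we argue as in [15, Theorem 3.4]. The feasible set is nonempty and compact, so OPVIC is solvable. An approximating sequence has a convergent subsequence along which the lower limit is attained, and its limit is feasible and optimal. □

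Now let $K=D^n$, and let $\mathcal F$ be the class of continuous functions on $X\times K$ which are $1$-Lipschitz in $u$. For $\alpha,\beta>0$ consider the penalized problem

$$(P_{\alpha,\beta})\qquad\begin{cases}\text{Minimize } f(x,u)+\alpha\,g(x,u)^\beta\\ \text{subject to }(x,u)\in X\times K,\end{cases}$$

and denote its optimal value by $V_{\alpha,\beta}$. Clearly $V_{\alpha,\beta}\le V$.

**THEOREM 4.2.** *Let $K=D^n$, $d<n+\rho(n)$ and $\gamma=\gamma(n,d)$.*

(i) *For the family of Proposition 3.1, every $f\in\mathcal F$ and every $\alpha>5$, the problems $(P_{\alpha,\gamma})$ and OPVIC have the same solutions. If $\beta>\gamma$, then*

$$V-V_{\alpha,\beta}\le C\alpha^{-\gamma/(\beta-\gamma)}\quad\forall\alpha>0,$$

*where $C$ depends only on $\beta$ and $\gamma$.*

(ii) *For every smooth, parametrically well-posed odd family with $d$ parameters there is $f\in\mathcal F$ with the following property: for each $\beta>\gamma$ there is $c'>0$ such that*

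$$V-V_{\alpha,\beta}\ge c'\alpha^{-\gamma/(\beta-\gamma)}\quad\text{for all large }\alpha.$$

*In particular, no penalty with exponent $\beta>\gamma$ is exact for this $f$.*

*Proof.* (i) Let $(x,u)\in X\times K$ and $\varepsilon=g(x,u)$. Both $u$ and $u_x$ belong to $T(x,\varepsilon)$, so $|u-u_x|\le5\varepsilon^\gamma$. Therefore

$$f(x,u)+\alpha\varepsilon^\beta\ge f(x,u_x)-5\varepsilon^\gamma+\alpha\varepsilon^\beta\ge V-5\varepsilon^\gamma+\alpha\varepsilon^\beta.$$

If $\beta=\gamma$ and $\alpha>5$, the right-hand side exceeds $V$ unless $\varepsilon=0$. This proves the first statement. The second follows by maximizing $5\varepsilon^\gamma-\alpha\varepsilon^\beta$ over $\varepsilon\ge0$.

(ii) The function $f(x,u)=-|u-u_x|$ belongs to $\mathcal F$ by Proposition 2.2, and $V=0$. By Theorem 3.3, for every small $\varepsilon>0$ there is $(x,u)$ with $g(x,u)\le\varepsilon$ and $|u-u_x|\ge c\,\varepsilon^\gamma/2$. Hence

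$$V_{\alpha,\beta}\le-\tfrac c2\,\varepsilon^\gamma+\alpha\varepsilon^\beta.$$

For large $\alpha$, we conclude by choosing $\varepsilon$ with $\alpha\varepsilon^{\beta-\gamma}=c/4$. □

**EXAMPLE 4.3.** The penalty method of Marcotte and Zhu, as considered in [15, Example 3.9], corresponds to $\beta=1$. Let $K$ be the unit disc of $\mathbb C$, so that $n=\rho(n)=2$ and (6) becomes

$$R(x,u)=iau+b,\qquad a\in\mathbb R,\ b\in\mathbb C.$$

With one parameter ($b=0$), the method is exact for every $f\in\mathcal F$. With two parameters ($a=0$), its worst error over $\mathcal F$ is of order $\alpha^{-1}$. With all three, it is of order $\alpha^{-1/2}$. The last rate can be seen on the operator $i(u-1)/\sqrt2$, a rotation field about the boundary point $1$. Its solution is $u=1$, and for small $s>0$

$$\sqrt2\,g(x,e^{is})=2\sin(s/2)-\sin s=s^3/8+O(s^5).$$

By Theorem 4.2, no smooth, parametrically well-posed odd family with two, respectively three, parameters has a better order. With four or more parameters, every odd family on the disc has a member which is solved by two antipodal points of the circle.
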